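# How Long Can an Interpretability Query Be? Tight Bounds for Perceptrons and Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

First-order logic over partial instances is a declarative language for interpreting and auditing classifiers. Its existential and universal queries are known to be tractable over perceptrons and free binary decision diagrams (FBDDs) when their length is constant. We determine how fast the length may grow with the size $n$ of the model. For perceptrons we evaluate queries of length $k$ in time $2^{O(k^2)}n^{O(1)}$, so length $O(\sqrt{\log n})$ is tractable. For FBDDs of depth $\delta$ we obtain time $(\delta+k)^{O(k)}n^{O(1)}$, so length $O(\log n/\log\delta)$ is tractable whenever $\delta\ge\log n$. Under the Exponential Time Hypothesis both lengths are optimal, even for perceptrons with unary weights and for ordered decision trees.

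## 1 Introduction

The questions asked in an audit of a classifier grow with the audit: each further group of applicants, rule or exception adds a condition. A query language for this task should therefore come with guarantees that account for the length of the query.

Barceló, Pérez and Subercaseaux [6] proposed first-order logic (FO) over partial instances as such a language. They introduced the problem EVALUATION-$f$, in which a model of size $n$ is queried by a formula of length at most $f(n)$. Their main tractability result [6, Theorem 4] states that EVALUATION-$O(1)$, restricted to existential or universal formulas, is in PTIME for FBDDs and perceptrons. Their algorithm tries a feature for every negated inclusion, and so takes time $n^{O(k)}$ on a formula of length $k$. They also proved NP-hardness for existential formulas of linear length.

Later work on this logic, now called FOIL, has kept the formula fixed. The closest result is due to Arenas et al. [2], who extended tractability over perceptrons to existential formulas with three further predicates, Full, AllPos and AllNeg. They also showed that this extension is NP-hard over decision trees, and that quantifier alternation leads to NP-hardness over both perceptrons and trees. Hardness over trees for every level of the polynomial hierarchy, and languages designed for SAT solvers, appear in [3, 4]. The parameterized analyses in [5, 12] concern individual explanation problems. To our knowledge, no earlier algorithm handles all existential queries of any unbounded length in polynomial time, either over perceptrons or over trees of logarithmic depth.

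We give such algorithms and prove that they reach the largest possible lengths, assuming the Exponential Time Hypothesis (ETH).

| Models | Tractable length in [2, 6] | Optimal tractable length |
|---|---|---|
| Perceptrons | $O(1)$ | $\Theta(\sqrt{\log n})$ |
| Perceptrons, queried on boundedly many variables | $O(1)$ | $\Theta(\log n)$ |
| FBDDs of depth at most $\log^c n$, for fixed $c\ge1$ | $O(1)$ | $\Theta(\log n/\log\log n)$ |
| All FBDDs | $O(1)$ | $\Theta(1)$ |

The algorithms are deterministic and unconditional. Together they contain [6, Theorem 4], and the one for perceptrons also covers the larger language of [2]. The last row says that without a depth restriction, the length in [6] cannot be improved for FBDDs.

After fixing notation (Section 2), we present two queries of growing length (Section 3). We then state the main theorem and the algorithms (Section 4), followed by the matching lower bounds (Section 5). Complete proofs are in the appendix.

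## 2 Models, Structures and Formulas

**Models and instances.** A model with $d$ features is a function $\mathcal M:\{0,1\}^d\to\{0,1\}$. A *partial instance* is an element of $\{0,1,\bot\}^d$, and it is *full* if it contains no $\bot$. For single values, $\alpha\subseteq\beta$ means that $\alpha=\bot$ or $\alpha=\beta$. For partial instances, $\boldsymbol x\subseteq\boldsymbol y$ means that $x_j\subseteq y_j$ for all $j$. The *completions* of $\boldsymbol x$ are the full $\boldsymbol y$ with $\boldsymbol x\subseteq\boldsymbol y$. We write $\mathbf 1_S$ for the partial instance with 1 on the features in $S$ and $\bot$ elsewhere, and $[d]$ for $\{1,\dots,d\}$.

A *perceptron* is given by $\boldsymbol w\in\mathbb Z^d$ and $t\in\mathbb Z$, and accepts $\boldsymbol x$ iff $\boldsymbol w\cdot\boldsymbol x\ge t$. Rational weights can be scaled to integers. An *FBDD* is a binary decision diagram in which no path tests a feature twice. Its *depth* is the largest number of tests on a path. A *decision tree* is an FBDD whose graph is a tree, and it is *ordered* if all its paths respect one ordering of the features.

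The size $n=|\mathcal M|$ is the length of the encoding of $\mathcal M$. The encoding lists all features, so $d\le n$. Logarithms are binary.

**Formulas.** As in [6], $\mathcal M$ induces a structure $\mathfrak A$ on $\{0,1,\bot\}^d$. It has a constant for every element, the relation $\subseteq$, and a predicate Positive that holds of the full instances accepted by $\mathcal M$. Following [2], an *extended* formula may also use three atoms:

- $\mathrm{Full}(\boldsymbol x)$: $\boldsymbol x$ is full;
- $\mathrm{AllPos}(\boldsymbol x)$: all completions of $\boldsymbol x$ are accepted;
- $\mathrm{AllNeg}(\boldsymbol x)$: all completions of $\boldsymbol x$ are rejected.

An *existential* (*universal*) formula is a prenex sentence whose quantifiers are all existential (universal).

The length $|\varphi|$ is the number of symbols of $\varphi$. Each variable or constant counts as one symbol, and the vectors denoted by the constants are part of the input. A variable is *classified* if it occurs as the argument of a unary predicate.

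**Bounds and ETH.** A *bound* is a nondecreasing function from positive integers to positive integers whose value at $n$ is computable in time $n^{O(1)}$. We use ETH in the form given by the sparsification lemma [8]: for some $\varepsilon>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\varepsilon m})$.

## 3 Selected queries of growing length

Suppose that a bank publishes acceptance rules $\boldsymbol b_1,\dots,\boldsymbol b_r$, each a partial instance. An auditor can ask whether some accepted applicant matches none of them:

$$\mathrm{Uncovered}\equiv\exists\boldsymbol x\Big(\mathrm{Positive}(\boldsymbol x)\wedge\bigwedge_{i=1}^r\boldsymbol b_i\not\subseteq\boldsymbol x\Big).\tag{1}$$

This query has length $O(r)$ and one classified variable. The next one compares several groups of applicants.

**Definition 1 (Common profile).** *Let $L_1,\dots,L_r$ be disjoint sets of features, called* lists, *and let $\boldsymbol b_1,\dots,\boldsymbol b_p$ be partial instances, called* groups. *A* profile *is a set $Y$ consisting of exactly one feature from each list. It* suits *$\boldsymbol b_i$ if some accepted instance is a completion of both $\mathbf 1_Y$ and $\boldsymbol b_i$. It is* common *if it suits every group.*

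**Example 1.** Let one list contain the kinds of collateral and another the kinds of employment, and let the groups be demographic. A common profile is a combination of collateral and employment with which some member of every group obtains a loan. □

With $F=L_1\cup\dots\cup L_r$, define

$$\mathrm{CommonProfile}\equiv\exists\boldsymbol y\,\exists\boldsymbol x_1\cdots\exists\boldsymbol x_p\Big(\boldsymbol y\subseteq\mathbf 1_F\wedge\bigwedge_{l=1}^r\boldsymbol y\not\subseteq\mathbf 1_{F\setminus L_l}\wedge\bigwedge_{i=1}^p\big(\boldsymbol y\subseteq\boldsymbol x_i\wedge\boldsymbol b_i\subseteq\boldsymbol x_i\wedge\mathrm{Positive}(\boldsymbol x_i)\big)\Big).\tag{2}$$

The conditions on $\boldsymbol y$ alone say that $\boldsymbol y=\mathbf 1_Y$ for a set $Y\subseteq F$ that meets every list. Shrinking $Y$ to a profile preserves the other conditions. Hence (2) holds iff a common profile exists. It has $p$ classified variables and length at most $c_0(p+r)$, for an absolute constant $c_0\ge1$.

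## 4 Complexity Results

We study the following problem of [6], always restricted to existential or universal formulas.

| Problem: | EVALUATION-$f$ |
|---|---|
| Input: | A model $\mathcal M$ of size $n$ and a formula $\varphi$ of length at most $f(n)$ |
| Output: | Whether $\mathfrak A\models\varphi$ |

**Theorem 1 (Main theorem).** *Let $f$ and $\delta$ be bounds with $\log n\le\delta(n)\le n$.*

1. *Over perceptrons,* EVALUATION-$f$ *is in* PTIME *if $f=O(\sqrt{\log n})$, even for extended formulas. Under ETH it is not in* PTIME *if $f=\omega(\sqrt{\log n})$, even for unary weights.*
2. *Over FBDDs of depth at most $\delta(n)$,* EVALUATION-$f$ *is in* PTIME *if $f=O(\log n/\log\delta(n))$. Under ETH it is not in* PTIME *if $f=\omega(\log n/\log\delta(n))$, even for ordered decision trees.*

The positive statements come from two algorithms. The first shows that evaluation over perceptrons is fixed-parameter tractable in the length of the query.

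**Theorem 2.** *An existential or universal extended formula of length $k$, with at most $p$ classified variables ($p\ge1$), can be evaluated over a perceptron in time $2^{O(pk)}n^{O(1)}$.*

*Proof sketch.* We assign all variables at once, one feature at a time. The conditions on the classifier become $O(p)$ budgets, and each feature charges its weight to some of them. At each feature, one choice is cheapest for all budgets simultaneously. We need to deviate from it at only $O(k)$ features, to witness negated inclusions. Coloring those features by the additional budgets they charge splits the problem into independent covering problems. □

**Theorem 3.** *An existential or universal formula of length $k$ can be evaluated over an FBDD of depth $\delta$ in time $(\delta+k)^{O(k)}n^{O(1)}$.*

*Proof sketch.* The paths followed by the classified variables test $O(k\delta)$ features in total. A negated inclusion with many possible witnesses can therefore be witnessed away from these paths. It suffices to try $O(k\delta)$ features for each one. □

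## 5 Limits of tractability

Both lower bounds use only the queries of Section 3.

### 5.1 Perceptrons

The product $pk$ in Theorem 2 is the right measure over the whole range of $p$.

**Theorem 4.** *Assume ETH, and let $g\le f$ be bounds with $f(n)g(n)=\omega(\log n)$. Then* EVALUATION-$f$ *is not in* PTIME *for perceptrons with unary weights and existential formulas with at most $g(n)$ classified variables.*

*Proof sketch.* A profile over $r$ lists of size $2^s$ encodes $rs$ bits. The obstacle is that a feature has a single weight, whereas an item in multidimensional knapsack (see, e.g., [7]) has a separate weight in each constraint. We therefore use one copy of the profile for each constraint. With weights on $r$ different scales, $O(s)$ groups force two copies to agree on all $rs$ bits. A query of length $O(r+s)$ can then encode a satisfiability instance of size $\Theta(rs)$. □

### 5.2 Decision trees

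**Theorem 5.** *Assume ETH, and let $f,\delta$ be bounds with $\log n\le\delta(n)\le n$ and $f(n)\log\delta(n)=\omega(\log n)$. Then* EVALUATION-$f$ *is not in* PTIME *for existential formulas and ordered decision trees of depth at most $\delta(n)$.*

*Proof sketch.* Each list encodes $\Theta(\log\delta)$ propositional variables. Each group leads to a shallow subtree that checks $\Theta(\log\delta)$ clauses. □

Query length thus separates classes that fixed existential queries treat alike. Under ETH, trees of logarithmic depth support longer queries than perceptrons, and perceptrons support longer queries than unrestricted trees.

## 6 Future work

**Small weights.** The perceptrons in Theorem 4 have weights polynomial in $n$. We have not determined the optimal length for weights in $\{-1,0,1\}$.

**Constants in the exponents.** Our bounds fix the exponents up to constant factors. Sharper constants would indicate how long a query can be in practice.

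## Broader Impact

The results are worst-case statements about exact query evaluation. They do not show that any particular model is fair, or that it cannot be audited.

## Appendix

### A. Systems and columns

A universal formula is evaluated through its negation, so we only consider existential ones. As in [6], we begin by fixing the truth values of the atoms.

A *term* is a variable or a constant. A *system* is a conjunction of constraints of four kinds:

- *inclusions* $\boldsymbol u\subseteq\boldsymbol v$ between terms;
- *non-inclusions* $\boldsymbol u\not\subseteq\boldsymbol v$ between terms;
- constraints $\mathrm{Full}(\boldsymbol x)$, in which case we call $\boldsymbol x$ a *full variable*;
- *label constraints* $\mathrm{AllPos}(\boldsymbol x)$ or $\mathrm{AllNeg}(\boldsymbol x)$ on variables.

For both classes of models, one can find in polynomial time a completion of a given partial instance with a prescribed classification, or report that none exists. For a perceptron, maximize or minimize the weighted sum. For an FBDD, delete the edges that contradict the partial instance and search for a path to a suitable leaf. No feature repeats on this path, so some completion follows it.

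**Lemma 1.** *Given a perceptron or FBDD, and an existential extended formula $\varphi$ of length $k$ with at most $p$ classified variables, one can compute $2^{O(k)}$ systems in time $2^{O(k)}n^{O(1)}$ such that $\varphi$ holds iff one of them has a solution. In each system:*

1. *there are $O(k)$ variables and constraints, and at most $4p$ label constraints;*
2. *every full variable has a label constraint;*
3. *if $\varphi$ uses none of the three additional predicates, every variable with a label constraint is full.*

*Proof.* Replace each equality by two inclusions, and evaluate the unary atoms whose argument is a constant. Enumerate the truth assignments to the remaining distinct atoms that satisfy the quantifier-free part of $\varphi$. Each gives a conjunction of literals, at most $4p$ of them unary. Rewrite each unary literal once as follows, using a fresh variable $\boldsymbol y$ each time.

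| Literal | Replacement |
|---|---|
| $\mathrm{Positive}(\boldsymbol x)$ | $\mathrm{Full}(\boldsymbol x)\wedge\mathrm{AllPos}(\boldsymbol x)$ |
| $\neg\mathrm{Positive}(\boldsymbol x)$ | $(\mathrm{Full}(\boldsymbol x)\wedge\mathrm{AllNeg}(\boldsymbol x))\vee(\boldsymbol x\subseteq\boldsymbol y\wedge\boldsymbol y\not\subseteq\boldsymbol x)$ |
| $\mathrm{Full}(\boldsymbol x)$ | $(\mathrm{Full}(\boldsymbol x)\wedge\mathrm{AllPos}(\boldsymbol x))\vee(\mathrm{Full}(\boldsymbol x)\wedge\mathrm{AllNeg}(\boldsymbol x))$ |
| $\neg\mathrm{Full}(\boldsymbol x)$ | $\boldsymbol x\subseteq\boldsymbol y\wedge\boldsymbol y\not\subseteq\boldsymbol x$ |
| $\neg\mathrm{AllPos}(\boldsymbol x)$ | $\boldsymbol x\subseteq\boldsymbol y\wedge\mathrm{AllNeg}(\boldsymbol y)$ |
| $\neg\mathrm{AllNeg}(\boldsymbol x)$ | $\boldsymbol x\subseteq\boldsymbol y\wedge\mathrm{AllPos}(\boldsymbol y)$ |

Unnegated AllPos and AllNeg literals are kept. Each replacement is an equivalence once $\boldsymbol y$ is existentially quantified. Expanding the $O(k)$ disjunctions gives the systems, and the three properties can be read from the table. □

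Fix a system. A *column* $\kappa$ assigns a value in $\{0,1,\bot\}$ to each variable, so there are $2^{O(k)}$ columns. When $\kappa$ is used at feature $j$, we put $\kappa(\boldsymbol c)=c_j$ for every constant $\boldsymbol c$.

The column is *admissible at $j$* if $\kappa(\boldsymbol u)\subseteq\kappa(\boldsymbol v)$ for every inclusion $\boldsymbol u\subseteq\boldsymbol v$, and $\kappa(\boldsymbol x)\ne\bot$ for every full variable $\boldsymbol x$. It *witnesses* the non-inclusion $\boldsymbol u\not\subseteq\boldsymbol v$ at $j$ if $\kappa(\boldsymbol u)\not\subseteq\kappa(\boldsymbol v)$.

An assignment of partial instances to the variables is a sequence of columns $\kappa_1,\dots,\kappa_d$. It is a solution iff each $\kappa_j$ is admissible at $j$, each non-inclusion is witnessed at some feature, and the label constraints hold.

### B. The algorithm for perceptrons

We may assume that all weights are nonnegative. If $w_j<0$, exchange 0 and 1 at feature $j$ in all constants, and replace $(w_j,t)$ by $(-w_j,\,t-w_j)$. This preserves the answer. With $W=\sum_jw_j$, we then have

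$$\mathrm{AllPos}(\boldsymbol x)\iff\sum_{j:\,x_j\ne1}w_j\le W-t,\qquad\mathrm{AllNeg}(\boldsymbol x)\iff\sum_{j:\,x_j\ne0}w_j\le t-1.$$

Fix a system from Lemma 1, and number its label constraints $1,\dots,q$, where $q\le4p$. A column $\kappa$ *pays* for the constraint $\mathrm{AllPos}(\boldsymbol x)$ if $\kappa(\boldsymbol x)\ne1$, and for the constraint $\mathrm{AllNeg}(\boldsymbol x)$ if $\kappa(\boldsymbol x)\ne0$. Let $\pi(\kappa)\subseteq[q]$ be the set of constraints for which it pays. Label constraint $i$ now reads

$$\sum_{j:\,i\in\pi(\kappa_j)}w_j\le B_i,\tag{3}$$

where $B_i$ is $W-t$ or $t-1$ according to its kind.

The next lemma shows that these budgets compete only because of the non-inclusions. Its proof uses closure under operations, a standard tool in constraint satisfaction [9].

**Lemma 2.** *If the system has a solution, then at every feature $j$ there is an admissible column $\kappa_j^*$ such that $\pi(\kappa_j^*)\subseteq\pi(\kappa)$ for every $\kappa$ admissible at $j$.*

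*Proof.* Let $U^+$ be the least set of variables that contains those with an AllPos constraint and is closed upward under the inclusions between variables. Define $U^-$ in the same way from AllNeg. In a solution, the members of $U^+$ satisfy AllPos and those of $U^-$ satisfy AllNeg. Every partial instance has a completion, so the two sets are disjoint. By Lemma 1(2), their union contains all full variables.

Take $\max$ and $\min$ with respect to the order $0<\bot<1$; these are Kleene's three-valued disjunction and conjunction. Let $\alpha\sqcap\beta$ be $\alpha$ if $\alpha=\beta$, and $\bot$ otherwise. All three operations are idempotent. They are also monotone for $\subseteq$, because a result in $\{0,1\}$ does not change when an argument $\bot$ is replaced by 0 or 1. Moreover,

$$\alpha\sqcap\beta\subseteq\max(\alpha,\beta)\quad\text{and}\quad\alpha\sqcap\beta\subseteq\min(\alpha,\beta).\tag{4}$$

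Let $o_{\boldsymbol x}$ be $\max$ for $\boldsymbol x\in U^+$, $\min$ for $\boldsymbol x\in U^-$, and $\sqcap$ for the other variables. Given $\kappa,\kappa'$ admissible at $j$, define $\kappa''(\boldsymbol x)=o_{\boldsymbol x}(\kappa(\boldsymbol x),\kappa'(\boldsymbol x))$.

We check that $\kappa''$ is admissible. For an inclusion $\boldsymbol u\subseteq\boldsymbol v$ between variables, upward closure gives $o_{\boldsymbol u}=o_{\boldsymbol v}$ or $o_{\boldsymbol u}=\sqcap$. By (4) and monotonicity,

$$\kappa''(\boldsymbol u)\subseteq o_{\boldsymbol v}(\kappa(\boldsymbol u),\kappa'(\boldsymbol u))\subseteq o_{\boldsymbol v}(\kappa(\boldsymbol v),\kappa'(\boldsymbol v))=\kappa''(\boldsymbol v).$$

If one side is a constant, idempotence lets us give it the operation of the other side, and the same computation applies. Inclusions between constants are unaffected. Full variables remain defined, since $\max$ and $\min$ preserve $\{0,1\}$.

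The choice of operations gives $\pi(\kappa'')\subseteq\pi(\kappa)\cap\pi(\kappa')$. At least one column is admissible at $j$, and combining all of them in turn yields $\kappa_j^*$. □

We use color-coding [1], derandomized by the following result.

**Universal sets** (Naor, Schulman and Srinivasan [11]). *For $1\le b\le a$, one can construct in time $2^{O(b)}a^{O(1)}$ a family of strings in $\{0,1\}^a$ whose restrictions to any $b$ positions include all $2^b$ patterns.*

**Theorem 2.** *An existential or universal extended formula of length $k$, with at most $p$ classified variables ($p\ge1$), can be evaluated over a perceptron in time $2^{O(pk)}n^{O(1)}$.*

*Proof.* It suffices to decide one system from Lemma 1. Number its non-inclusions $1,\dots,r$, where $r=O(k)$. Find each $\kappa_j^*$ by enumerating the columns. If one does not exist, reject, as Lemma 2 allows.

For $\kappa$ admissible at $j$, define its *excess*, and define the remaining budgets, by

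$$\mathrm{ex}_j(\kappa)=\pi(\kappa)\setminus\pi(\kappa_j^*),\qquad R_i=B_i-\sum_{j:\,i\in\pi(\kappa_j^*)}w_j.$$

Since $\pi(\kappa_j^*)\subseteq\pi(\kappa_j)$ for admissible columns, (3) is equivalent to

$$\sum_{j:\,i\in\mathrm{ex}_j(\kappa_j)}w_j\le R_i.\tag{5}$$

Call the subsets of $[q]$ *colors*. Construct a family $\mathcal F$ of colorings of $[d]$ such that every coloring of at most $r$ features extends to a member of $\mathcal F$. A coloring is a string of $dq$ bits, so universal sets with $a=dq$ and $b=q\min(r,d)$ provide $\mathcal F$ in time $2^{O(qr)}n^{O(1)}$. If $qr=0$, a single coloring suffices.

**Algorithm.** Try every $\chi\in\mathcal F$ and every map $\lambda$ from $[r]$ to colors. For a color $D$, a *$D$-cover* consists of a set $J\subseteq\chi^{-1}(D)$ and an admissible column at each $j\in J$, such that:

- each of these columns has excess contained in $D$;
- together they witness every non-inclusion in $\lambda^{-1}(D)$.

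Let $\mu_D$ be the least weight $\sum_{j\in J}w_j$ of a $D$-cover, or $\infty$ if there is none. Accept if, for some $\chi$ and $\lambda$, all $\mu_D$ are finite and

$$\sum_{D\ni i}\mu_D\le R_i\qquad\text{for every }i\in[q].\tag{6}$$

**Soundness.** Take an optimal cover for each color. Covers of different colors use disjoint sets of features. Use their columns on those features, and $\kappa_j^*$ elsewhere. All columns are admissible, and all non-inclusions are witnessed. A feature contributes to the left side of (5) only if it lies in the cover of a color containing $i$. As weights are nonnegative, (6) implies (5).

**Completeness.** Let $\kappa_1,\dots,\kappa_d$ be a solution. Choose a witnessing feature $j_\nu$ for each $\nu\in[r]$, and let $J^*$ be the set of chosen features. Some $\chi\in\mathcal F$ satisfies $\chi(j)=\mathrm{ex}_j(\kappa_j)$ for all $j\in J^*$. Put $\lambda(\nu)=\chi(j_\nu)$. For each $D$, the set $J^*\cap\chi^{-1}(D)$ with the columns of the solution is a $D$-cover. Hence all $\mu_D$ are finite, and

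$$\sum_{D\ni i}\mu_D\le\sum_{j\in J^*:\,i\in\mathrm{ex}_j(\kappa_j)}w_j\le R_i.$$

**Running time.** To compute $\mu_D$, scan the features of color $D$. For each $S\subseteq[r]$, maintain the least weight of a selection so far that witnesses exactly $S$. A feature is either skipped or selected with one of at most $2^{O(k)}$ allowed columns. This takes time $2^{O(k)}n^{O(1)}$, also for binary weights. It is repeated for $|\mathcal F|\cdot2^{qr}\cdot2^q$ triples $(\chi,\lambda,D)$, which gives the stated bound. □

### C. The algorithm for FBDDs

In this section the formula is not extended. By Lemma 1, the full variables of a system are exactly those with label constraints, and there are at most $4p$ of them.

A *pin* is a constraint $x_j=\alpha$, where $\boldsymbol x$ is a variable and $\alpha\in\{0,1,\bot\}$. The next lemma is a version of the propagation and completion step of [6].

**Lemma 3.** *Take such a system, delete its non-inclusions and add any pins. Solvability of the result can be decided in polynomial time.*

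*Proof.* Replace each pin $x_j=\alpha$ with $\alpha\ne\bot$ by an inclusion $\boldsymbol c\subseteq\boldsymbol x$, where $\boldsymbol c$ has $\alpha$ at $j$ and $\bot$ elsewhere. Let $\preceq$ be the reflexive and transitive closure of the inclusions.

While there are a full variable $\boldsymbol x$ and a term $\boldsymbol v$ with $\boldsymbol x\preceq\boldsymbol v$ but not $\boldsymbol v\preceq\boldsymbol x$, add the inclusion $\boldsymbol v\subseteq\boldsymbol x$. This preserves the solutions, since full instances are maximal. Call an equivalence class of the final preorder *full* if it contains a full variable. No term lies strictly above a full class.

For each term $\boldsymbol v$, let $\mathrm{lo}(\boldsymbol v)$ be the least partial instance that includes all constants $\boldsymbol c\preceq\boldsymbol v$. Reject if these constants conflict. The map $\mathrm{lo}$ is monotone along $\preceq$, and so is constant on classes.

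For each full class, find a completion of its $\mathrm{lo}$ that satisfies the label constraints of all its members, and assign it to all variables in the class. Reject if there is none. Assign $\mathrm{lo}(\boldsymbol x)$ to every other variable $\boldsymbol x$. Accept iff this assignment is a solution.

It remains to show that the procedure accepts whenever a solution $\sigma$ exists. The value $\sigma(\boldsymbol v)$ includes all constants below $\boldsymbol v$. Thus $\mathrm{lo}(\boldsymbol v)$ exists and $\mathrm{lo}(\boldsymbol v)\subseteq\sigma(\boldsymbol v)$. In particular, $\mathrm{lo}(\boldsymbol c)=\boldsymbol c$ for constants. On a full class, $\sigma$ takes a single value, which is a completion of the required kind. If the class contains a constant, that constant is full and is the only completion.

Consider an inclusion $\boldsymbol u\subseteq\boldsymbol v$. If $\boldsymbol u$ is in a full class, then $\boldsymbol v$ is in the same class and has the same value. Otherwise $\boldsymbol u$ has value $\mathrm{lo}(\boldsymbol u)\subseteq\mathrm{lo}(\boldsymbol v)$, and the value of $\boldsymbol v$ includes $\mathrm{lo}(\boldsymbol v)$.

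Finally, consider a pin $x_j=\bot$. Since $\sigma$ satisfies it, $\boldsymbol x$ is not in a full class. Its value $\mathrm{lo}(\boldsymbol x)\subseteq\sigma(\boldsymbol x)$ is therefore undefined at $j$. The remaining constraints hold by construction. □

**Theorem 3.** *An existential or universal formula of length $k$ can be evaluated over an FBDD of depth $\delta$ in time $(\delta+k)^{O(k)}n^{O(1)}$.*

*Proof.* Fix a system from Lemma 1, with non-inclusions $1,\dots,r$. For each $\nu\in[r]$, compute the set $J_\nu$ of features at which some admissible column witnesses $\nu$. Let $J'_\nu$ consist of its first $4p\delta+r$ elements, or of all its elements if it has fewer.

We claim that if the system is solvable, some solution witnesses every $\nu$ at a feature of $J'_\nu$. Take a solution that does so for as many non-inclusions as possible, and suppose that it fails for $\nu$. Then $J'_\nu\ne J_\nu$, so $|J'_\nu|=4p\delta+r$.

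Mark the features tested on the paths followed by the full variables. For each $\nu'\ne\nu$, also mark one witnessing feature, taken from $J'_{\nu'}$ if possible. At most $4p\delta+r-1$ features are marked, so some $j\in J'_\nu$ is unmarked. Replace the column at $j$ by an admissible column that witnesses $\nu$. The full variables follow the same paths, and the marked witnesses survive. We obtain a better solution, a contradiction.

Now try, for each non-inclusion $\nu$, a feature $j\in J'_\nu$ and one of the four pairs of values $(\alpha,\beta)$ with $\alpha\not\subseteq\beta$. If $\nu$ is $\boldsymbol u\not\subseteq\boldsymbol v$, replace it by $u_j=\alpha$ and $v_j=\beta$. Conditions on constants are checked directly, and the others are pins. By the claim, the system is solvable iff one of these choices is, and Lemma 3 decides each choice. There are at most $(4(4p\delta+r))^r=(\delta+k)^{O(k)}$ choices, since we can take $p\le k$. □

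### D. Lower bounds

Both reductions follow one scheme. Let $\psi$ be a 3-CNF formula with $m$ clauses, none empty or tautological, and at most $3m$ variables. Fix an integer $H\ge1$ and put

$$N=2^{\lceil m/H\rceil}.$$

For all sufficiently large $m$, we build a model and a query that holds iff $\psi$ is satisfiable. The construction takes time $N^C$, **with $C$ independent of $H$**. A polynomial-time evaluation algorithm would then decide $\psi$ in time $O(2^{C'm/H})$, with $C'$ independent of $H$. For large $H$ this contradicts ETH.

We always add $N$ unused features, on which all constants are undefined. This does not change the answer to (1) or (2), and it ensures that the model has size $n\ge N$. Since bounds are nondecreasing, it suffices to verify the restrictions on length, depth and classified variables at $N$. In the estimates below, $m\to\infty$ with $H$ fixed.

Listing all assignments to blocks of variables is a standard device, used for example in [13]. Packing equations into the digits of one number goes back to [10]. The next lemma is the step that overcomes having a single weight per feature.

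**Lemma 4.** *Let $h\ge2$ and $r,s,A\ge1$ be integers. Consider $h$ inequalities $\boldsymbol\alpha_e\cdot\boldsymbol z\le\beta_e$, for $e\in\mathbb Z_h$, over $\boldsymbol z\in\{0,1\}^{rs}$. Suppose that their coefficients are integers with $\|\boldsymbol\alpha_e\|_1+|\beta_e|\le A$. Then there are a perceptron, $hr$ lists and $h(s+1)$ groups that admit a common profile iff the inequalities have a solution. The perceptron has $hr2^s+h(s+1)$ features, and its weights and threshold have magnitude $O(hr2^{r+s}A)$. The construction takes time polynomial in these quantities.*

*Proof.* Split $\boldsymbol z$ into $r$ blocks of $s$ variables. For $l\in[r]$ and $a\in\{0,1\}^s$, let $v_e(l,a)$ be the contribution of block $l$ to $\boldsymbol\alpha_e\cdot\boldsymbol z$ when that block equals $a$.

**Lists.** For each pair $(e,l)$, create the list of features $\{(e,l,a):a\in\{0,1\}^s\}$, and let $F$ be the union of the lists. Give the features the positive costs

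$$\mathrm{cost}(e,l,a)=5A\cdot2^l+v_e(l,a).$$

The cost of a set of features is the sum of their costs. A profile $Y$ chooses a word $a^{e,l}$ for every $(e,l)$. Put

$$K=\sum_{l=1}^r2^l,\qquad V_{e,i}=\sum_{l=1}^r2^l\,a^{e,l}_i\quad(i\in[s]).$$

**Tests.** A test $\tau$ consists of a set $P_\tau\subseteq F$ and a budget $B_\tau$. The profile passes it if $\mathrm{cost}(Y\cap P_\tau)\le B_\tau$. For $e\in\mathbb Z_h$ and $i\in[s]$, define

$$P_{e,i}=\{(e,l,a):l\in[r],\,a_i=1\}\cup\{(e+1,l,a):l\in[r],\,a_i=0\},\qquad B_{e,i}=5AK+2A.$$

For fixed $e$, any sum of terms $v_e(l,a^{e,l})$ over distinct blocks has magnitude at most $A$. Therefore

$$\mathrm{cost}(Y\cap P_{e,i})=5A\,(K+V_{e,i}-V_{e+1,i})+\eta,\qquad|\eta|\le2A.$$

If $V_{e,i}\le V_{e+1,i}$, this cost is at most $B_{e,i}$. Otherwise it is at least $5AK+3A>B_{e,i}$. Since $e$ ranges over a cycle, $Y$ passes all these tests iff each $V_{e,i}$ is independent of $e$. By uniqueness of binary expansions, this holds iff each word $a^{e,l}$ is independent of $e$. In that case $Y$ encodes a single assignment $\boldsymbol z$.

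For each $e$, add a test $(e,0)$. Its set consists of all features with first coordinate $e$, and its budget is $5AK+\beta_e$. A profile encoding $\boldsymbol z$ has cost $5AK+\boldsymbol\alpha_e\cdot\boldsymbol z$ on this set. Thus some profile passes all $h(s+1)$ tests iff the inequalities have a solution.

**Perceptron and groups.** Let $T=\mathrm{cost}(F)+\max_\tau B_\tau$. For each test $\tau$, add a feature $j_\tau$ of cost

$$T-\mathrm{cost}(F\setminus P_\tau)-B_\tau\ \ge\ 0.$$

The perceptron accepts an instance iff the features with value 1 have total cost at most $T$. Its weights are the negated costs, and its threshold is $-T$. The group for $\tau$ is $\boldsymbol b_\tau=\mathbf 1_{(F\setminus P_\tau)\cup\{j_\tau\}}$.

Costs are nonnegative, so a cheapest common completion of $\mathbf 1_Y$ and $\boldsymbol b_\tau$ sets all other features to 0. Its cost is

$$\mathrm{cost}(Y\cap P_\tau)+\mathrm{cost}(F\setminus P_\tau)+\mathrm{cost}(j_\tau)=\mathrm{cost}(Y\cap P_\tau)+T-B_\tau.$$

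Hence $Y$ suits $\boldsymbol b_\tau$ iff it passes $\tau$. All budgets are positive and all costs are at most $T=O(hr2^{r+s}A)$, which gives the size bound. □

**Theorem 4.** *Assume ETH, and let $g\le f$ be bounds with $f(n)g(n)=\omega(\log n)$. Then* EVALUATION-$f$ *is not in* PTIME *for perceptrons with unary weights and existential formulas with at most $g(n)$ classified variables.*

*Proof.* The hypothesis gives $f(N)g(N)=\omega(m)$.

**Case 1: $g$ is bounded.** Here one non-inclusion per clause suffices, as in [6, Lemma 3]. Take the perceptron that accepts everything, with the variables of $\psi$ as features. Let $\boldsymbol b_i$ be the partial instance that is defined exactly on the variables of clause $i$ and falsifies it. Query (1) holds iff $\psi$ is satisfiable. It has one classified variable and length $O(m)=o(f(N))$.

**Case 2: $g$ tends to infinity.** For each clause $c$, introduce Boolean variables $u_c,u'_c$ and the affine expression

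$$\Delta_c=(\text{number of true literals of }c)+u_c+u'_c-3.$$

Its values lie in $[-3,2]$. The variables $u_c,u'_c$ can be set so that $\Delta_c=0$ iff $c$ is satisfied.

Divide the clauses into $H$ batches of at most $\lceil m/H\rceil$ clauses. For a batch $c_0,c_1,\dots$, impose the equation $\sum_i4^i\Delta_{c_i}=0$. It holds iff all its terms vanish, since the first nonzero $\Delta_{c_i}$ would have to be divisible by 4.

Writing each equation as two inequalities gives $h=2H$ inequalities in at most $5m$ variables, solvable iff $\psi$ is satisfiable. The magnitudes of the coefficients and constant term of each $\Delta_c$ sum to at most 8. We can therefore take $A=3N^2$.

Apply Lemma 4, adding dummy variables as needed, with

$$s=\min\Big(\Big\lfloor\frac{g(N)}{4c_0h}\Big\rfloor,\ \lceil\sqrt m\rceil\Big),\qquad r=\Big\lceil\frac{5m}{s}\Big\rceil.$$

We have $s\to\infty$, so both $s$ and $r$ are $o(m)$ and $2^{r+s}=N^{o(1)}$. The perceptron has unary size at most $N^{2+o(1)}$, and the construction meets the time bound of the scheme.

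For large $m$, query (2) has $h(s+1)\le2hs\le g(N)/(2c_0)$ classified variables. Its length is at most

$$c_0h(s+1)+c_0hr\le\frac{f(N)}2+O\Big(\frac m{g(N)}+\sqrt m\Big).$$

Since $f(N)^2\ge f(N)g(N)=\omega(m)$, the last term is $o(f(N))$. The length is thus at most $f(N)$ for large $m$. □

**Theorem 5.** *Assume ETH, and let $f,\delta$ be bounds with $\log n\le\delta(n)\le n$ and $f(n)\log\delta(n)=\omega(\log n)$. Then* EVALUATION-$f$ *is not in* PTIME *for existential formulas and ordered decision trees of depth at most $\delta(n)$.*

*Proof.* Put $s=\lfloor\frac12\log\delta(N)\rfloor$, so that $1\le s\le m$ for large $m$. Split the variables of $\psi$, padded with dummies, into $r=\lceil3m/s\rceil$ blocks of size $s$. Split its clauses into $p=\lceil m/s\rceil$ batches of size at most $s$.

For block $l$, create the list $L_l=\{(l,a):a\in\{0,1\}^s\}$. Profiles correspond to truth assignments. Add $\lceil\log p\rceil$ *address* features and $3s$ *guess* features. The tree proceeds as follows.

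1. It reads the address as the index of a batch, and rejects if there is no such batch.
2. It reads the guess as an assignment $\rho$ to the at most $3s$ variables of that batch, ignoring surplus bits. It rejects if $\rho$ falsifies a clause of the batch.
3. It tests, in a fixed global order, the features $(l,a)$ for which $a$ disagrees with $\rho$ on some variable of block $l$. It rejects at the first value 1, and accepts if all values are 0.

The tree is ordered. Let the group $\boldsymbol b_i$ fix the address of batch $i$ and nothing else. A profile $Y$ suits $\boldsymbol b_i$ iff some $\rho$ that satisfies the batch disagrees with no feature of $Y$. This holds iff the assignment encoded by $Y$ satisfies the batch. Hence (2) holds iff $\psi$ is satisfiable.

Step 3 involves at most $3s$ lists, so the depth is at most

$$\lceil\log m\rceil+3s+3s2^s=O\big(\log m+\sqrt{\delta(N)}\,\log\delta(N)\big).$$

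This is $o(\delta(N))$, because $\delta(N)\ge\log N\ge m/H$. The tree has $O(ps2^{4s})$ nodes, which is at most $N^{2+o(1)}$. Finally, the query has length

$$O(p+r)=O\big(m/\log\delta(N)\big)=o(f(N)).$$

All requirements of the scheme hold for large $m$. □

### E. Proof of the main theorem

*Proof of Theorem 1.* For perceptrons, Theorem 2 with $p=k$ gives time $2^{O(k^2)}n^{O(1)}$. This is polynomial for $k=O(\sqrt{\log n})$. The lower bound is Theorem 4 with $g=f$.

For FBDDs, let $k=O(\log n/\log\delta(n))$. Since $\delta(n)\ge\log n$, we have $k=O(\delta(n))$. Theorem 3 then gives time $2^{O(k\log\delta(n))}n^{O(1)}=n^{O(1)}$. The lower bound is Theorem 5. □
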